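# A Lightweight Sensor Scheduler That Is Order-Optimal on the Whole Stability Region of a Shared Lossy Channel

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study remote estimation of $N$ unstable plants whose sensors share one lossy channel with sensor-dependent success probabilities. We assume that plants of equal spectral radius have dominant Jordan blocks of equal size. We give an explicit formula for the optimal mean-square error, accurate within a factor that depends only on the plants. It holds uniformly on the whole stability region, including the corners where several sensors become critical at unrelated rates, and a scalar index scheduler attains it. When one class of plants dominates near the boundary, we also find, under stated regularity conditions, the exact leading term and a scheduler whose ratio to the optimum tends to one. The normalized optimal error can oscillate forever. In a two-plant example, the Whittle index scheduler loses a polynomial factor.

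## I. Introduction

When several unstable plants are monitored over one wireless channel, every retransmission granted to one sensor lets the errors of the others grow exponentially. A designer needs to know how small the total error can be, and whether a simple scheduler can reach that level.

Most exact results concern stability. Sinopoli *et al.* [2] showed that a single filter has a critical loss rate. Wu *et al.* [3] gave a sufficient condition for several sensors by partitioning them into groups. Hmedi *et al.* [4] characterized the stabilizable loss rates of independent scalar plants. Liu *et al.* [5] found a necessary and sufficient condition for Markov channels common to all sensors, and Zhang *et al.* [6] stated a per-sensor condition under random data arrivals. These results do not give the size of the optimal error.

Performance is usually studied through the Age of Information (AoI) and Whittle's index [7]. Kadota *et al.* [8] proved guarantees for linear AoI costs. For general costs, Tripathi and Modiano [9] proved that the index policy is optimal for two sources on reliable channels, and asked whether it is within a constant factor in general. Srivastava *et al.* [10] determined the optimal tail of the maximum AoI up to a polynomial factor. Near the stability boundary, such polynomial factors decide the estimation error.

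Our starting point is the work of Chang, Cao and Zheng [1]. They describe each plant by a scalar exponential AoI function, derive a lightweight Whittle scheduler, and bound its cost. They observe that their upper bound is loose, and leave the AoI distribution for future work. With one channel and several sensors, the hypothesis of that bound fails near the entire stability boundary.

In this paper we prove matching bounds. Items 1–3 concern one channel and use Assumption 1 below, which every instance of the AoI-function problem of [1] satisfies.

1. We determine the optimal error within a factor depending only on the plants, simultaneously for all stabilizable success probabilities.
2. We attain this order with $O(N)$ scalar operations per slot. The scheduler of [1] does not attain it, even for two plants.
3. When one class dominates in the sense of conditions (C1)–(C3), we find the exact leading term and an asymptotically optimal scheduler.
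4. For completeness, we show that with two or more channels the optimal error has the same order as with dedicated channels.

The linear part of our index follows the largest-weighted-delay rule of Stolyar and Ramanan [11]. That unequal unstable modes need differentiated service was shown by Sahai and Mitter [12]. The exponential change of measure used below is classical.

Section II formulates the problem and Section III presents the scheduler. Section IV states the performance results, Section V works out an example, and Section VI concludes. The longer proofs are in the Appendix.

*Notation:* The positive constants $c,C$ may change from line to line. They depend only on $N$ and the cost functions, never on the success probabilities or the policy. We write $A\lesssim B$ for $A\le CB$, $A\asymp B$ for $A\lesssim B\lesssim A$, and $A\sim B$ for $A/B\to1$. Also, $\ln^+=\max(\ln,0)$, and $\rho(\cdot)$ is the spectral radius.

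## II. Problem Formulation

### A. System Model

Plant $i$ has system matrix $A_i$ with $\rho(A_i)>1$ and process noise covariance $Q_i$. Its sensor runs a steady-state Kalman filter with error covariance $\bar P_i\succ0$. Except in Theorem 4, at most one sensor is *served* per slot. A served sensor $i$ is *delivered* with probability $p_i$, independently of the past. Its age starts at $\Delta_i(1)=1$ and obeys

$$\Delta_i(t+1)=\begin{cases}1,&\text{if $i$ is delivered in slot }t,\\ \Delta_i(t)+1,&\text{otherwise.}\end{cases}\tag{1}$$

As in [1], the mean-square error at age $y$ is

$$f_i(y)=\operatorname{Tr}\Big(A_i^y\bar P_i(A_i^T)^y+\sum_{k=0}^{y-1}A_i^kQ_i(A_i^T)^k\Big).\tag{2}$$

Let $\alpha_i=\rho^2(A_i)$ and $b_i=2(d_i-1)$, where $d_i$ is the largest size of a Jordan block whose eigenvalue has modulus $\rho(A_i)$. The Jordan form gives $\|A_i^y\|^2\asymp y^{b_i}\alpha_i^y$, and hence

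$$f_i(y)\asymp y^{b_i}\alpha_i^y,\qquad y\ge1.\tag{3}$$

We use only (3), so the AoI functions $\beta_i\alpha_i^y$ of [1] are also covered.

**Assumption 1.** If $\alpha_i=\alpha_j$, then $b_i=b_j$.

This allows arbitrary plants with distinct spectral radii, identical copies of them, and any collection of diagonalizable plants.

### B. Problem Formulation

A policy may be randomized and may use all past decisions and acknowledgments, but not the measured values. Its cost is

$$J=\limsup_{n\to\infty}\frac1n\sum_{t=1}^n\sum_{i=1}^N\mathbb E f_i(\Delta_i(t)).\tag{4}$$

Let $J^*(p)$ be the infimum over all policies. Define the *margins* $\delta_i=1-\alpha_i(1-p_i)$ and the region $\mathcal P=\{p\in(0,1]^N:\delta_i>0\text{ for all }i\}$. Every policy has $\mathbb P(\Delta_i(t)>y)\ge(1-p_i)^y$ for $y<t$, so $J^*=\infty$ outside $\mathcal P$. We take $p\in\mathcal P$, which implies $p_i\ge c$.

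Put $a_i=\ln\alpha_i$. A *class* $G$ consists of all sensors with a given $\alpha_i$, and $\alpha_G,a_G,b_G$ are their common parameters. A larger $\alpha$ is called *faster*, and $F(G)$ is the set of sensors faster than $G$. The generating function of the number of attempts per delivery is

$$\varphi_i(\zeta)=\frac{p_i\zeta}{1-(1-p_i)\zeta}\ge1\qquad(\zeta\ge1,\ (1-p_i)\zeta<1).\tag{5}$$

Note that $\varphi_i(\alpha_i)=(\alpha_i-1+\delta_i)/\delta_i$. For $l\in F(G)$ define

$$r_{lG}=1-\frac{a_G}{a_l},\qquad \ell_{lG}=-\ln r_{lG},\qquad \kappa_{lG}=\frac{\ln\varphi_l(\alpha_G)}{\ell_{lG}}.\tag{6}$$

Since $\varphi_l(\alpha_G)\le\alpha_G/(1-\alpha_G/\alpha_l)$, there is a number $\bar\kappa\ge0$, independent of $p$, that bounds every $\kappa_{lG}$.

## III. Lightweight Scheduling Policy

We first explain (6) informally. An outage of length $t$ of a nearly critical sensor in $G$ has probability about $\alpha_G^{-t}$. During it, a faster sensor $l$ can afford an age of about $(a_G/a_l)t$. It must therefore interrupt at geometrically spaced times, about $\ln t/\ell_{lG}$ times in all. Each interruption multiplies the expected cost of the outage by $\varphi_l(\alpha_G)$, which produces the factor $t^{\kappa_{lG}}$. Letting $l$ wait longer avoids the early interruptions but raises its own cost. The offsets below balance these effects.

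In each class fix a *head*, a member with the smallest margin. For nonempty $S\subseteq G$ let $T_S=\max_{i\in S}1/\delta_i$. Given positive integer *offsets* $X=(X_G)$, set

$$Y_G=X_G+\Big\lfloor\frac{\ln T_G}{2a_G}\Big\rfloor.\tag{7}$$

Let $x_i=X_G$ for the head and $x_i=Y_G$ for the other members. Define

$$H_S=T_S^{\,b_G}\prod_{i\in S}\frac1{\delta_i}\prod_{l\in F(G)}\Big(1+\frac{T_S}{x_l}\Big)^{\kappa_{lG}},\tag{8}$$

$$\Phi(p)=\min_X\ \max_G\ X_G^{\,b_G}\alpha_G^{X_G}H_G.\tag{9}$$

The minimization is easy, because $H_G$ depends only on the offsets of faster classes and is nonincreasing in them. Given a budget $\lambda$, go from the fastest class to the slowest, taking each $X_G$ as large as the budget allows. This succeeds exactly when $\lambda\ge\Phi$. Doubling $\lambda$ therefore solves (9) within a factor of two.

Let $c_0=N(1+\bar\kappa)$ and $B=2+\max_ib_i$. Let $\gamma_G$ be $c_0+B$ times the number of classes slower than $G$. Choose $u_0\ge1$ so that every $\gamma_G/u_0$ is at most the smallest gap between distinct $a_i$. The index of class $G$ is

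$$g_G(u)=a_Gu+\gamma_G\ln(1+u/u_0),\qquad u\ge0.\tag{10}$$

**Algorithm 1.** Each sensor $i\in G$ keeps a *lateness* $u_i$, initially $1-X_G$. In every slot:

1. Compute $U_G=\max_{i\in G}u_i$. Call $G$ *due* if $U_G\ge0$.
2. Select the due class with the largest $g_G(U_G)$, breaking ties toward the faster class. Serve its oldest member among those with $\Delta_i\ge x_i$. If no class is due, the slot is *free* and may be used arbitrarily.
3. Update the ages. If $i$ was delivered, set $u_i=1-X_G$. Otherwise, if its head was delivered and now $\Delta_i\le Y_G$, set $u_i=\Delta_i-Y_G$. In all other cases, increase $u_i$ by one.

Thus $u_i=\Delta_i-z_i$, where $z_i\in\{X_G,Y_G\}$ and $z_i\le x_i$. An *episode* of $i$ is a maximal run of slots in which $u_i$ takes the values $0,1,2,\dots$. The value $z_i$ is constant during it. The episode *leads* in a slot if $g_G(u_i)$ is at least the index of every slower due class.

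**Lemma 1.** Step 2 is well defined. For an episode of $i\in G$, let $S$ be $G$ without its head if $z_i>X_G$, and let $S=G$ otherwise.

(a) Every member of $G$ served during the episode lies in $S$, is at least as old as $i$, and is delivered at most once.

(b) Once the episode leads, it leads until it ends, and each of these slots serves a sensor in $S\cup F(G)$.

(c) If a sensor $l$ of a faster class $G'$ is served during the episode, then

$$\Delta_l\ge x_l,\qquad a_l(\Delta_l-X_{G'})+\gamma_{G'}\ln(1+\Delta_l)\ge a_Gu_i.\tag{11}$$

*Proof:* Suppose $u_i\ge0$ but $\Delta_i<x_i$. Then $z_i=X_G$ and $\Delta_i<Y_G$. By Step 3, the head has not been delivered since the last delivery of $i$, so its age is at least $\Delta_i\ge X_G$. Hence, whenever $u_i\ge0$, some member eligible in Step 2 is at least as old as $i$. This shows that Step 2 is well defined.

A delivered member becomes younger than $i$, and the head is already younger if $z_i>X_G$. This gives (a). The same observation in $G'$ gives $\Delta_l\ge U_{G'}+X_{G'}$, which gives (c). Finally, $g_G(u_i)$ grows by at least $a_G$ per slot, a slower index grows by at most $a_G$, and a newly due class has index zero. This gives (b). ∎

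## IV. Performance Analysis

Assumption 1 is in force until Theorem 4.

Every policy with $J<\infty$ has a *stationary version*. To obtain it, shift the process of ages, decisions and outcomes by a uniform time in $\{1,\dots,n\}$. The ages are tight, so a subsequence converges weakly as $n\to\infty$. The limit is stationary, obeys (1), and has the same conditional delivery probabilities. By Fatou's lemma, it satisfies $\sum_i\mathbb Ef_i(\Delta_i)\le J$.

**Lemma 2.** For every policy with $J<\infty$ there are offsets $X$ such that each class satisfies

$$X_G^{\,b_G}\alpha_G^{X_G}H_G\lesssim J,\qquad \ln(J/H_G)\le CX_G.\tag{12}$$

Moreover, in a stationary version, for all nonempty $S\subseteq G$ and $y\ge1$,

$$\mathbb P\Big(\min_{i\in S}\Delta_i\ge y\Big)\lesssim y^C\alpha_G^{-y}\,\frac{J}{H_S}.\tag{13}$$

*Proof:* See Appendix B. ∎

**Theorem 1 (Lower bound).** For all $p\in\mathcal P$, every policy has $J\ge c\,\Phi(p)$.

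*Proof:* Combine (9) and (12). ∎

**Theorem 2 (Upper bound).** Let $p\in\mathcal P$. Run Algorithm 1 with any integers $1\le X_G\le Y_G\le X_G+\ln T_G/(2a_G)$, and evaluate (8) at these offsets. However the free slots are used, the average cost of class $G$ is at most $CX_G^{\,b_G}\alpha_G^{X_G}H_G$.

*Proof:* See Appendix C. ∎

With the offsets from (7) and (9), the two theorems give

$$\boxed{\,c\,\Phi(p)\le J^*(p)\le J_{\text{Algorithm 1}}(p)\le C\,\Phi(p)\qquad\text{for all }p\in\mathcal P.\,}\tag{14}$$

In particular, $\mathcal P$ is the exact stability region.

Next we remove the constant factor. Define the pure power law

$$\hat H_G=T_G^{\,b_G+\sum_{l\in F(G)}\kappa_{lG}}\prod_{i\in G}\delta_i^{-1}.$$

Consider a sequence of vectors $p\in\mathcal P$ and a class $G$ with the following properties.

- **(C1)** For every $i\in G$, $\delta_i\to0$. The limits $\lim_{y\to\infty}f_i(y)/(y^{b_G}\alpha_G^y)$, $i\in G$, exist and have a common value $\beta$.
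- **(C2)** For every $G'\ne G$, the number $L_{G'}=\ln(\hat H_G/\hat H_{G'})$ satisfies $\liminf L_{G'}/\ln\hat H_G>0$.
- **(C3)** Every faster class $G'$ with at least two members has $\ln\hat H_{G'}=o(\ln\hat H_G)$.

The limit in (C1) exists for the AoI functions of [1], and for plants with only one eigenvalue of maximal modulus. For such plants with distinct radii, the conditions hold at every boundary point where exactly one margin vanishes. They also hold at the corner $\delta_i=s^{w_i}$, $s\to0$, for all positive $w$ outside finitely many hyperplanes.

Write $L_l=L_{G'}$ for $l\in G'$, and set

$$k_l(t)=\Big\lfloor\frac{\ln(1+a_Gt/L_l)}{\ell_{lG}}\Big\rfloor,\qquad \Lambda(t)=t^{b_G}\prod_{l\in F(G)}\varphi_l(\alpha_G)^{k_l(t)}.\tag{15}$$

Let $\Theta=\sum_{i\in G}\xi_i/\delta_i$, where the $\xi_i$ are independent exponential variables of mean one.

For $\varepsilon\in(0,1/8]$, the *$\varepsilon$-tuned scheduler* is Algorithm 1 with the following choices:

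- $X_G=Y_G=|G|+1$.
- Every other class has $X_{G'}=\lceil(1-\varepsilon)L_{G'}/a_{G'}\rceil$, with $Y_{G'}$ given by (7).
- With probability $\varepsilon$, a free slot goes to a uniformly chosen sensor outside $G$, if there is one. Otherwise it goes to the oldest member of $G$.

**Theorem 3 (Exact leading term).** Under (C1)–(C3),

$$J^*\sim\Psi:=\beta\,\mathbb E\Lambda(\Theta)\prod_{i\in G}\frac{\alpha_G-1}{\delta_i}.\tag{16}$$

The $\varepsilon$-tuned scheduler has $\limsup J/J^*\le1+C\varepsilon$. Its ratio to the optimum therefore tends to one if $\varepsilon\to0$ slowly enough.

*Proof:* See Appendix D. ∎

The interaction expressed by (8) is specific to a single channel.

**Theorem 4 (Several channels).** Suppose that $M\ge2$ distinct sensors may be served per slot, with independent outcomes. Then $J^*(p)\asymp\sum_i\delta_i^{-1-b_i}$ on $\mathcal P$, without Assumption 1.

*Proof:* See Appendix E. ∎

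## V. Case Study

Take one channel, $f_1(y)=4^y$ and $f_2(y)=2^y$. Then (6) gives $\kappa=\log_2\frac{3+\delta_1}{1+\delta_1}$.

*The whole region.* Let $D=\ln(e+\delta_1\delta_2^{-1-\kappa})$. Then (14) becomes

$$J^*\asymp\frac1{\delta_1}+\frac{1}{\delta_2^{1+\kappa}D^{\kappa}}.\tag{17}$$

For the upper bound, take $X_1=\lceil D/4\rceil$ and $X_2=1$ in (9). For the lower bound, consider $X_1\ge D$ and $X_1<D$ separately. The logarithmic saving thus fades as the faster plant becomes a bottleneck too.

*Oscillation.* Let $p_1=1$ and $\delta_2\to0$, and put $s=1/(2\delta_2\log_2(1/\delta_2))$. Theorem 3 gives

$$J^*\sim\frac1{\delta_2}\Big(1+\sum_{k\ge1}2^{k-1}e^{-(2^k-1)/s}\Big)\sim\frac{s}{\delta_2}\,\omega(\log_2s),\qquad \omega(z)=\frac12\sum_{k\in\mathbb Z}2^{k-z}e^{-2^{k-z}}.\tag{18}$$

The function $\omega$ has period one and is a classical harmonic sum [13]. Its Fourier coefficients are $\Gamma(1+2\pi\mathrm ik/\ln2)/(2\ln2)$, none of which vanishes. The oscillation is small here, but $\delta_2^2\ln(1/\delta_2)J^*$ has no limit.

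*Comparison with the Whittle scheduler.* Let $\delta_1=\delta_2^{\log_26}$ and $\delta_2\to0$. By (17), $J^*\asymp\delta_2^{-\log_26}$. The index of [1, Theorem 2] is

$$p_i\alpha_i^{\Delta_i+1}\Big(\frac{p_i\Delta_i}{\delta_i}-\frac1{\alpha_i-1}\Big)+\frac{p_i\alpha_i}{\alpha_i-1},$$

which has order $\Delta_i\alpha_i^{\Delta_i}/\delta_i$ for small margins. Sensor 2 is therefore never served below the least age $y$ with $y2^y\ge c\delta_2/\delta_1$. In a stationary version the ages $1,\dots,y$ are then equally likely, so $\mathbb P(\Delta_2\ge y)\ge1/y$.

By (12), $H_{\{2\}}\ge c\,\delta_2^{-1-\kappa}(\ln J)^{-C}$. Substituting into (13) yields

$$J_{\rm Whittle}\ge\delta_2^{-\log_218+o(1)}.$$

The Whittle scheduler loses a factor of at least $\delta_2^{-\log_23+o(1)}$, whereas Algorithm 1 loses a bounded factor.

## VI. Conclusion

Under Assumption 1, we have determined the order of the optimal estimation error on the whole stability region and attained it with a scalar index. Under (C1)–(C3), we have found the exact leading term on one channel. The constants in (14) depend on the plants and may grow quickly with $N$. Two single-channel cases remain open: equal spectral radii with unequal dominant Jordan blocks, and the leading term when (C1)–(C3) fail.

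## Appendix

### A. A Counting Lemma

**Lemma 3.** Let $r\in(0,1)$, $D,w\ge0$ and $t\ge1$. Put $m_k=r^kt-w\frac{1-r^k}{1-r}$. Let $n_0,\dots,n_k$ be reals with $n_0,\dots,n_{k-1}\ge0$. The following hold with $C=C(r,D)$.

(a) If $n_0\le t$ and $n_{j+1}\le rn_j-w+D\ln(2+n_j)$ for $j<k$, then $n_k\le m_k+C\ln(2+r^kt)$.

(b) If $n_0=t$ and $rn_j-w-D\ln(2+n_j)\le n_{j+1}\le rn_j$ for $j<k$, then $n_k\ge m_k-C\ln(2+r^kt)$.

*Proof:* Let $e_j=(n_j-m_j)^+$ in (a) and $e_j=(m_j-n_j)^+$ in (b). In both cases $e_0=0$, $n_j\le r^jt+e_j$ and $m_{j+1}=rm_j-w$. Hence

$$e_{j+1}\le re_j+D\ln(2+r^jt+e_j)\le\tfrac{1+r}2e_j+C\ln(2+r^jt).$$

Iterate, using $\ln(2+r^jt)\le\ln(2+r^kt)+(k-j)\ln(1/r)$. ∎

Below, $\alpha,a,b$ refer to the class $G$ under consideration. We write $r,\ell$ for $r_{lG},\ell_{lG}$. The number of deliveries of $i$ in slots $1,\dots,n$ is $K_i(n)$.

### B. Proof of Lemma 2

We work in a stationary version and use induction from the fastest class to the slowest. Fix $S\subseteq G$ and $y\ge1$. Let $\mathcal B=\{\min_{i\in S}\Delta_i(1)\ge y\}$ and $\pi=\mathbb P(\mathcal B)$. Assume for now that $\pi\ge\alpha^{-y}$.

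**Part 1: Change of measure.** Let $\tau$ be the first slot by which every member of $S$ has been delivered. On $\mathcal B$, the member delivered in slot $\tau$ has age at least $y+\tau-1$. Stationarity gives $\mathbb P(\Delta_i\ge k,\ i\text{ is delivered})=\mathbb P(\Delta_i=k)$. Therefore

$$\mathbb P(\mathcal B,\ \tau=n)\le\sum_{i\in S}\mathbb P(\Delta_i=y+n-1).\tag{19}$$

Let $\mathbb Q$ have the initial law and decision rules of $\mathbb P(\cdot\mid\mathcal B)$, but let each $i\in G\cup F(G)$ fail with probability $(1-p_i)\alpha$. The likelihood ratio of $\mathbb P(\cdot\mid\mathcal B)$ to $\mathbb Q$ gains a factor $1/\alpha$ at such a failure and $\varphi_i(\alpha)/\alpha$ at such a delivery. Other slots contribute the factor one. Thus, on histories of $n$ slots,

$$\alpha^n\frac{d\mathbb P(\cdot\mid\mathcal B)}{d\mathbb Q}\ge W_n:=\prod_{i\in G\cup F(G)}\varphi_i(\alpha)^{K_i(n)}\ge1.\tag{20}$$

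In particular, $\mathbb Q(\tau>n)\le\pi^{-1}\alpha^n\sum_{i\in S}\mathbb P(\Delta_i>n)\to0$. With $f_S=\min_{i\in S}f_i$, (19) and (20) give

$$J\ge\pi\,\mathbb E_{\mathbb Q}\big[f_S(y+\tau-1)\,\alpha^{-\tau}W_\tau\big].\tag{21}$$

**Part 2: Faster sensors must be delivered.** Let $S'$ be a nonempty subset of a faster class $G'$. By (20),

$$\mathbb Q\Big(\min_{l\in S'}\Delta_l(n+1)\ge k\Big)\le\frac{\alpha^n}{\pi}\,\mathbb P\Big(\min_{l\in S'}\Delta_l\ge k\Big).$$

Fix $\eta\in(0,1)$. Apply (13) to $G'$ and take a union bound over $n$ and $S'$. With $\mathbb Q$-probability at least $1-\eta$, all $n\ge1$ and all such $S'$ satisfy

$$a_{G'}\min_{l\in S'}\Delta_l(n+1)\le an+V+C\ln(2+n+V),\qquad V=\ln^+\frac J{H_{S'}}+\ln\frac1{\pi\eta}.\tag{22}$$

Here $C$ is large enough to absorb the polynomial in (13) and to make the sum over $n$ at most $\eta$.

On this event, some member of $S'$ is delivered in the window $(n',n]$, provided that $n'\ge0$, where

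$$n'=\lfloor rn-w-C\ln(2+n)\rfloor,\qquad w\ge\frac{V+C\ln(1+V)}{a_{G'}}.$$

Iterate the map $n\mapsto n'$ from an integer $t$. For $w\ge1$, Lemma 3(b) shows that the $k$th iterate is at least $w$ as long as $r^kt\ge Cw$. We obtain at least $\ell^{-1}\ln(t/w)-C$ disjoint windows inside $(w,t]$.

**Part 3: Counting the deliveries.** Take $\eta=1/4$ and let $h$ be the head of $G'$. From (8),

$$H_{G'}/H_{S'}\le\prod_{l\in G'\setminus S'}\delta_l^{-C}.$$

We combine this with (12) on two disjoint ranges of slots.

First take $S'=\{l\}$. We may use $w=CyY_{G'}\ge Y_{G'}$. Hence each $l\in G'$ is delivered at least $\ell^{-1}\ln(t/(yY_{G'}))-C$ times in $(Y_{G'},t]$.

Next iterate from $t'=\min(t,Y_{G'})$. At endpoint $n$, take $S'=\{h\}\cup\{l\in G':\delta_l\le1/n\}$. Then $V\le C(X_{G'}+y+\ln n)$, so we may use $w=CyX_{G'}$ after enlarging the coefficient of $\ln(2+n)$. This gives at least $\ell^{-1}\ln(t'/(yX_{G'}))-C$ windows in $(0,t']$.

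The window ending at $n$ contains a delivery of some $l$ with $|p_l-p_h|\le1/n$. Since $\ln\varphi_l(\alpha)$ is Lipschitz in $p_l$ on $\mathcal P$, we have $\varphi_l(\alpha)\ge\varphi_h(\alpha)e^{-C/n}$. The endpoints decrease geometrically, so the sum of their reciprocals is bounded.

Multiplying the contributions of the two ranges, we obtain

$$\prod_{l\in G'}\varphi_l(\alpha)^{K_l(t)}\ge c\,y^{-C}\prod_{l\in G'}(1+t/x_l)^{\kappa_{lG}}.\tag{23}$$

**Part 4: Closing the induction.** Under $\mathbb Q$, an attempt of $i\in S$ succeeds with probability $\delta_i$. Thus $t=\lceil T_S/2\rceil$ satisfies $\mathbb Q(\tau\ge t)\ge1/2$. With probability at least $1/4$, both $\tau\ge t$ and (22) hold. Every $i\in S$ contributes a factor $\varphi_i(\alpha)\ge c/\delta_i$ to $W_\tau$. Hence (21) and (23) give

$$J\ge c\,\pi\alpha^yy^{-C}H_S.$$

This is (13) when $\pi\ge\alpha^{-y}$. The case $y=1$ has $\pi=1$ and gives $H_S\lesssim J$, which implies (13) when $\pi<\alpha^{-y}$ as well.

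Finally, choose a constant $C_1\ge1$ with $\alpha H_G\le C_1J$. Let $X_G$ be the largest integer with $X_G^b\alpha^{X_G}H_G\le C_1J$. Its maximality gives (12). ∎

### C. Proof of Theorem 2

**Part 1: A leading episode.** Number the slots $1,\dots,\tau$ from the first leading slot of an episode of $i\in G$ to its end. All estimates in this part are conditional on the history before slot 1. Let $S$ be as in Lemma 1.

In slot $n$ we have $u_i\ge n-1$. By (11), consecutive deliveries $1\le n'<n\le\tau$ of a sensor $l\in F(G)$ satisfy

$$n-n'\ge x_l,\qquad n'\le rn+C\ln(2+n).$$

Let $K=K_l(t)$ with $t\le\tau$. The $j$th delivery occurs after slot $(j-1)x_l$. For $K\ge j$, Lemma 3(a) therefore gives

$$(j-1)x_l\le r^{K-j}t+C\ln(2+r^{K-j}t).$$

For a large enough constant $j$, this forces $r^{K-j}t\ge x_l$. Thus

$$K_l(t)\le\ell^{-1}\ln(1+t/x_l)+C.\tag{24}$$

By (5), $Z_n=\zeta^n\prod_{l\in S\cup F(G)}\varphi_l(\zeta)^{-K_l(n)}$, stopped at $\tau$, is a martingale of mean one. We use two values of $\zeta$.

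First let $\zeta=\alpha^{n/(n+1)}$. Members of $S$ have $\varphi_l(\zeta)\lesssim n+1$ and are delivered at most once. With (24), this gives $Z_n\ge c\,\alpha^n(n+1)^{-c_0}$ on $\{\tau>n\}$. Hence

$$\mathbb P(\tau>n)\lesssim(n+1)^{c_0}\alpha^{-n}.\tag{25}$$

Next let $\zeta=\alpha e^\theta$, with $\theta=c/T_S$ and $c$ small. Then $\varphi_l(\zeta)\lesssim1/\delta_l$ on $S$, and $\varphi_l(\zeta)\le e^{C\theta}\varphi_l(\alpha)$ on $F(G)$. For $d\in\{b,b+1\}$, (24) gives

$$\frac{\tau^d\alpha^\tau}{Z_\tau}\lesssim\tau^de^{-\theta\tau+C\theta\ln(2+\tau)}\prod_{l\in S}\delta_l^{-1}\prod_{l\in F(G)}(1+\tau/x_l)^{\kappa_{lG}}.$$

The exponential factor is at most $Ce^{-\theta\tau/2}$, which absorbs any fixed power of $1+\tau/T_S$. The right side is therefore at most $CT_S^{d-b}H_S$. Since $\mathbb EZ_\tau\le1$,

$$\mathbb E[\tau^d\alpha^\tau]\lesssim T_S^{d-b}H_S.\tag{26}$$

**Part 2: Waiting for the lead.** We prove, from the slowest class to the fastest, that in every slot

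$$\mathbb P\big(G\text{ is due},\ g_G(U_G)>w\big)\lesssim(1+w)^{c_0+\gamma_G}e^{-w},\qquad w\ge0.\tag{27}$$

A slower class $G'$ has $c_0+\gamma_{G'}\le\gamma_G-B$. By induction, the probability that some slower index exceeds $g_G(v)$ is at most

$$C(1+v)^{-B}\alpha^{-v}.\tag{28}$$

So (28) bounds the probability that $u_i=v$ and the episode does not lead. It also bounds the probability that an episode first leads in a given slot with $u_i=v$. For $v\ge1$ this follows by looking at the preceding slot, and for $v=0$ it is trivial.

Summing over $v$ and using (25), we obtain

$$\mathbb P(u_i=u)\lesssim(1+u)^{c_0}\alpha^{-u}\lesssim(1+u)^{c_0+\gamma_G}e^{-g_G(u)},\qquad u\ge0.\tag{29}$$

Summing over $i\in G$ and over $u$ with $g_G(u)>w$ proves (27).

**Part 3: The cost.** Put $\Omega=X_G^b\alpha^{X_G}H_G$. The restriction on $Y_G$ gives $Y_G^b\alpha^{Y_G}\lesssim X_G^b\alpha^{X_G}T_G$. Also $H_G\ge T_G$, and $H_S\le H_G/T_G$ if $S$ omits the head. Hence $x_i^b\alpha^{x_i}\lesssim\Omega$, and every episode has $z_i^b\alpha^{z_i}H_S\lesssim\Omega$.

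By (28), the slots in which $i$ has no leading episode cost at most $Cx_i^b\alpha^{x_i}$ on average. Charge the remaining cost of each episode to its first leading slot. If $u_i=v$ in that slot, (26) bounds the expected charge by

$$C(1+v)^b\alpha^v\,\Omega.\tag{30}$$

Multiply by (28) and sum over $v$. Since $B\ge b+2$, the result is at most $C\Omega$ per slot. ∎

### D. Proof of Theorem 3

Let $T=T_G$ and $m=|G|$. We have $\Lambda(\lambda T)\lesssim(1+\lambda)^C\Lambda(T)$ and $\mathbb P(\Theta\ge T)\ge1/e$. Therefore $\mathbb E\Lambda(\Theta)\asymp\Lambda(T)$ and $\mathbb E\Lambda(\Theta)^2\lesssim\Lambda(T)^2$.

Scaling all the $\xi_i$ by $\lambda$ multiplies their joint density by $\lambda^{-m}\exp((1-1/\lambda)\sum_i\xi_i)$. Differentiating this factor in $\lambda$ gives

$$|\mathbb E\Lambda(\lambda\Theta)-\mathbb E\Lambda(\Theta)|\lesssim|\lambda-1|\,\Lambda(T),\qquad|\lambda-1|\le\tfrac12.\tag{31}$$

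Under $\mathbb Q$, draw each sensor's sequence of outcomes in advance. The number of attempts that $i\in G$ needs for its first delivery can be written as $\lceil-\xi_i/\ln(1-\delta_i)\rceil$. The sum of these numbers is $\sigma=(1+o(1))\Theta+O(1)$.

**Part 1: Lower bound.** Taking all $X_{G'}=1$ in (9) shows that $J^*\lesssim\hat H_G$. We may therefore restrict attention to policies with $J\lesssim\hat H_G$. Their offsets in Lemma 2 are $O(\ln\hat H_G)$.

For a singleton class $G'=\{l\}$, it follows that $H_{\{l\}}\ge c\hat H_{G'}(\ln\hat H_G)^{-C}$. For larger faster classes, use (C3) and $H_{\{l\}}\ge1$. In both cases,

$$\ln^+(J/H_{\{l\}})\le(1+o(1))L_l,\qquad l\in F(G).$$

Apply Appendix B with $S=G$, $y=1$ and $\eta=1/\ln\hat H_G$. The windows of $l$ then have $w=(1+o(1))L_l/a_l$, that is, $w/(1-r)=(1+o(1))L_l/a$.

Fix $\varepsilon\in(0,1/8]$. If $1\le k\le k_l((1-\varepsilon)t)$, then

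$$(1-\varepsilon)r^kt\ge(L_l/a)(1-r^k)\ge cL_l\to\infty.$$

By Lemma 3(b) and induction on $k$, the $k$th iterate from $t$ is at least $(\varepsilon-o(1))r^kt\ge0$. Hence, on the event (22), $K_l(t)\ge k_l((1-\varepsilon)t)$ for all $t$.

Also $\tau\ge\sigma$, and $\sigma\to\infty$ in probability. Outside an event of $\mathbb Q$-probability $o(1)$, the integrand in (21) is therefore at least

$$(\beta-o(1))\,\Lambda((1-2\varepsilon)\Theta)\prod_{i\in G}\frac{\alpha-1}{\delta_i}.$$

By the Cauchy–Schwarz inequality, the exceptional event removes only $o(\Psi)$. Now (31) gives $\liminf J^*/\Psi\ge1-C\varepsilon$. Let $\varepsilon\to0$.

**Part 2: Negligible costs of the tuned scheduler.** For its offsets, $H_G\asymp\Psi\ge c\hat H_G(\ln\hat H_G)^{-C}$. By Theorem 2 and (C2), any other class $G'$ costs at most $CL_{G'}^C\hat H_Ge^{-\varepsilon L_{G'}}=o(\Psi)$.

An *interval* of a sensor runs from a slot with age one through its next delivery. An interval of $l\in G'\ne G$ contains at most two episodes, and it contains none if it is shorter than $X_{G'}$. For each fixed $U$, the long-run frequency of $0\le u_l\le U$ is thus at most $2(U+1)/X_{G'}\to0$. Together with (29), this shows that slots in which another class is due have frequency $o(1)$.

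Fix $l\notin G$ and a block of $m+1$ slots. If no other class is due, $m$ successive deliveries in $G$ create a free slot. So, with conditional probability at least $c\varepsilon$, either another class is due during the block or $l$ is delivered in it.

Call a slot *good* if all ages outside $G$ are at most a fixed number $w_0$, and *bad* otherwise. It follows that bad slots have frequency at most

$$N(1-c\varepsilon)^{\lfloor w_0/(m+1)\rfloor}+o(1).$$

Consider the intervals of members of $G$ that start in a bad slot. Their non-leading slots cost $O(1)$ on average. By (28) and (30), episodes that first lead at lateness above $v_0$ contribute $O(\Psi/v_0)$. The others contribute at most $C(1+v_0)^b\alpha^{v_0}\Psi$ times the frequency of bad slots. Take the limit along the sequence, then let $w_0\to\infty$, and then $v_0\to\infty$. These contributions vanish relative to $\Psi$.

**Part 3: Intervals with a good start.** Number the slots of such an interval $1,\dots,\tau$. Only the first $m$ can be free. Far enough along the sequence, no other class is due in the first $m+1$ slots. The episode, if there is one, therefore leads from its start.

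A free slot is diverted outside $G$ with probability at most $m\varepsilon$. By (30), this event contributes $O(\varepsilon\Psi)$. For fixed large $R$, (26) with $d=b+1$ shows that $\{\tau>RT\}$ contributes $O(\Psi/R)$.

On the remaining event, every slot serves $G\cup F(G)$. Hence, with $\mathbb Q$ started from the current history, the first inequality in (20) is an equality. By (11), a delivery of $l\in F(G)$ in slot $n$ and the preceding one, in slot $n'\ge1-w_0$, satisfy

$$n'\le rn-w+C\ln(2+n),\qquad w=(1-\varepsilon-o(1))L_l/a_l.$$

For $K=K_l(\tau)\ge1$, Lemma 3(a) gives

$$1-w_0\le r^K\tau-w\frac{1-r^K}{1-r}+C\ln(2+r^K\tau).$$

Since $w\to\infty$, eventually $r^K\tau\ge(1-2\varepsilon)(L_l/a)(1-r^K)$. Equivalently, $K\le k_l(\tau/(1-2\varepsilon))$.

On $\{\tau\le RT\}$, the faster sensors thus have $O(\ln T)$ deliveries. Their success probabilities under $\mathbb Q$ are bounded below, so they use $o(T)$ slots in probability. Members of $G$ use at most $\sigma$ slots. Therefore $\tau\le(1+\varepsilon)\Theta$, except on an event of $\mathbb Q$-probability $o(1)$. That event is negligible, because $\Lambda(\tau/(1-2\varepsilon))\lesssim R^C\Lambda(T)$ on it.

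The interval costs $\sum_{y\le\tau}f_i(y)$. This is at most $C\tau^b\alpha^\tau$, and it is asymptotic to $\frac{\alpha}{\alpha-1}\beta\tau^b\alpha^\tau$ as $\tau\to\infty$. Moreover, $\tau\to\infty$ in $\mathbb Q$-probability. Each member of $G$ is delivered at most once, because $G$ is always served oldest first. By (20) and (31), the expected cost of the interval is at most

$$\frac{\alpha}{\alpha-1}\big(1+C\varepsilon+C/R+o(1)\big)\Psi.$$

Intervals of members of $G$ start at total rate at most $\max_{i\in G}p_i\to(\alpha-1)/\alpha$. Letting $R\to\infty$ and adding Part 2 gives $\limsup J/\Psi\le1+C\varepsilon$. Together with Part 1, this proves the theorem. ∎

### E. Proof of Theorem 4

The inequality $\mathbb P(\Delta_i(t)>y)\ge(1-p_i)^y$ and (3) give the lower bound.

For the upper bound, run Algorithm 1 on the first channel with all $X_G=Y_G=1$. Give the second channel to a uniformly chosen other sensor. Lemma 1, (24), (25) and (28) remain valid when $K_l$ counts deliveries on the first channel. Their proofs do not use Assumption 1.

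Consider a leading episode of $i$, numbered as in Appendix C. Let $\mathcal E_{n,l}$ be the event that $\tau\ge n$ and the first channel serves $l\ne i$ in slot $n$. By Lemma 1, $\Delta_l\ge cn$ on this event. So neither $i$ nor $l$ was delivered in the preceding $\lceil cn\rceil-1$ slots.

In each of those slots, the second channel delivers $i$ or $l$ with conditional probability at least $c$, independently of the outcome on the first channel. Hence $\mathbb E[Z_{n-1};\mathcal E_{n,l}]\lesssim e^{-cn}$. The lower bound on $Z$ used for (25) then gives $\mathbb P(\mathcal E_{n,l})\lesssim\alpha_i^{-n}e^{-cn}$, with a smaller $c$.

After the last such slot, $i$ is served in every slot. Therefore

$$\alpha_i^t\,\mathbb P(\tau>t)\lesssim\sum_{n=0}^te^{-cn}(1-\delta_i)^{t-n}.$$

Multiplying by $(1+t)^{b_i}$ and summing gives $\mathbb E[\tau^{b_i}\alpha_i^\tau]\lesssim\delta_i^{-1-b_i}$. Use this in place of (26) in Part 3 of Appendix C. ∎

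## References

[1] T. Chang, X. Cao, and W. X. Zheng, "A lightweight sensor scheduler based on AoI function for remote state estimation over lossy wireless channels," arXiv:2308.07127, 2023.

[2] B. Sinopoli, L. Schenato, M. Franceschetti, K. Poolla, M. I. Jordan, and S. S. Sastry, "Kalman filtering with intermittent observations," *IEEE Trans. Autom. Control*, vol. 49, no. 9, 2004.

[3] S. Wu, K. Ding, P. Cheng, and L. Shi, "Optimal scheduling of multiple sensors over lossy and bandwidth limited channels," arXiv:1804.05618, 2018.

[4] H. Hmedi, J. Carroll, and A. Arapostathis, "Optimal sensor scheduling under intermittent observations subject to network dynamics," arXiv:1912.07107, 2019.

[5] W. Liu, D. E. Quevedo, K. H. Johansson, B. Vucetic, and Y. Li, "Stability conditions for remote state estimation of multiple systems over multiple Markov fading channels," arXiv:2104.04181, 2021.

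[6] Y. Zhang, Y. Cao, and X. Cao, "A dual-AoI-based approach for optimal transmission scheduling in wireless monitoring systems with random data arrivals," arXiv:2603.06042, 2026.

[7] P. Whittle, "Restless bandits: Activity allocation in a changing world," *J. Appl. Probab.*, vol. 25A, 1988.

[8] I. Kadota, A. Sinha, E. Uysal-Biyikoglu, R. Singh, and E. Modiano, "Scheduling policies for minimizing age of information in broadcast wireless networks," *IEEE/ACM Trans. Netw.*, vol. 26, no. 6, 2018.

[9] V. Tripathi and E. Modiano, "A Whittle index approach to minimizing functions of age of information," arXiv:1908.10438, 2019.

[10] A. Srivastava, A. Sinha, and K. Jagannathan, "On minimizing the maximum age-of-information for wireless erasure channels," arXiv:1904.00647, 2019.

[11] A. L. Stolyar and K. Ramanan, "Largest weighted delay first scheduling: Large deviations and optimality," *Ann. Appl. Probab.*, vol. 11, no. 1, 2001.

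[12] A. Sahai and S. Mitter, "The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link, Part II: Vector systems," arXiv:cs/0610146, 2006.

[13] P. Flajolet, X. Gourdon, and P. Dumas, "Mellin transforms and asymptotics: Harmonic sums," *Theor. Comput. Sci.*, vol. 144, 1995.
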